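# MULTI-OBJECTIVE SIMULATION OPTIMIZATION ON FINITE SETS: HOW MANY CHEBYSHEV WEIGHTS DOES A NEAR-OPTIMAL RATE REQUIRE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating the Pareto set of finitely many simulated systems by the union of the winners of a fixed set of Chebyshev scalarizations. Without noise, one weight for each of the $p$ Pareto systems is enough. We ask how many weights are needed for the probability of misclassification to decay at a fraction $\eta\in(0,1)$ of the best rate available to the unscalarized estimator. For $d$ independent, light-tailed objectives, we show that $17\,d\,p^{1+\eta}\log^2(ep)/(1-\eta)^2$ weights, chosen with knowledge of the problem, always suffice. For fixed $\eta$, large $p$, and $d\ge\lceil\log p\rceil^3+2$, this count is optimal in the worst case up to a power of $\log p$. For normal output whose correlation matrices have condition number at most $\kappa$, and a sufficiently distant reference point, a count linear in $d$ and polynomial in $p$ still suffices. However, for fixed $\eta$, the worst-case exponent of $p$ grows linearly in $\kappa$, up to a logarithmic factor. For isotropic normal noise and well-separated Pareto systems, we also give a random weight set of polynomial size that does not depend on the means.

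## 1 INTRODUCTION

Decision-makers who compare designs by Monte Carlo simulation usually care about several performance measures at once. The resulting multi-objective simulation optimization (SO) problem asks for the *Pareto set*, the designs that no other design dominates. The standard way to reduce such a problem to single-objective problems is *scalarization*: choose a set of weights, find the best design for each weight, and collect the winners. Under the Chebyshev scalarization, every Pareto design wins for some weight (Lightner and Director 1981), so in the deterministic context the reduction loses nothing.

Feldman, Hunter, and Pasupathy (2015) propose this reduction for SO on finite sets. They state that some fixed, finite weight set retrieves the Pareto set, and they give the rate of decay of the probability that the scalarized estimator includes a dominated system. They leave two matters open. One is the choice of the weight set, for which they suggest discretizing the sphere. The other is the probability that the scalarized estimator *excludes* a Pareto system, which they find difficult to analyze. They therefore scalarize only to allocate the budget, and return the non-dominated sample means, which we call the naïve estimator.

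Other work on optimal sampling also uses the naïve estimator. This includes MOCBA (Lee et al. 2010), the rate-optimal allocations of Applegate et al. (2020), which build on Glynn and Juneja (2004), and the fixed-confidence procedures of crepon, Garivier, and Koolen (2024) and Kone, Jourdan, and Kaufmann (2025). Known counts of scalarized problems concern noiseless criteria and grow exponentially with the number of objectives $d$. The region not dominated by $p$ points can have order $p^{\lfloor d/2\rfloor}$ corners (Klamroth, Lacour, and Vanderpooten 2015), and the guaranteed hypervolume error of $M$ random weights is of order $M^{-1/d}$ (Zhang 2024). The closest statistical observation we know is by Ararat and Tekin (2023), who note that the coordinatewise and Euclidean gaps between two systems can differ by a factor $\sqrt d$.

We determine the trade-off between the number of weights and the statistical efficiency of scalarization, which to our knowledge has not been quantified before. Table 1 summarizes the results. With independent objectives there is no curse of dimensionality. Up to logarithms and a factor depending on $\eta$, the worst-case count is $dp^{1+\eta}$ when $d$ is not too small, so the exponent of $p$ rises only from one to two as the efficiency $\eta$ rises from zero to one. Correlation can make the exponent arbitrarily large.

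Table 1: Number of Chebyshev weights that retain a fixed fraction $\eta$ of the optimal rate. Constants depending on $\eta$ are suppressed.

| Output | Sufficient | Necessary on some problems |
|---|---|---|
| Light-tailed, independent objectives | $dp^{1+\eta}\log^2p$ (Theorem 1) | $dp^{1+\eta}/\log^8p$, if $d\ge\lceil\log p\rceil^3+2$ (Theorem 2) |
| Isotropic normal, relative separation $\gamma$, unknown means | $dp^{O(1/\gamma^2)}$ (Theorem 3) | |
| Normal, condition number $\kappa$, distant reference point | $dp^{O(\kappa\log 2\kappa)}$ (Theorem 4) | $(p/2m)^m$, if $m=\lfloor\eta\kappa/8\rfloor\ge1$, with $d=p+2$ (Theorem 5) |

### 1.1 Problem Formulation

Systems $1,\dots,r$ have mean vectors $\mathbf y_\ell\in(0,\infty)^d$, and all objectives are minimized. System $\ell$ dominates system $i$ if $\mathbf y_\ell\le\mathbf y_i$ and $\mathbf y_\ell\neq\mathbf y_i$. Let $\mathcal P$ be the set of non-dominated systems, and suppose $p=|\mathcal P|\ge2$. We use no indifference zone.

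An allocation $\boldsymbol\alpha$ has positive entries that sum to one. Given a budget $n$, let $\hat{\mathbf Y}_\ell$ be the mean of $\lceil n\alpha_\ell\rceil$ replications of system $\ell$. The naïve estimator $\hat{\mathcal P}$ is the Pareto set of these sample means. For a finite weight set $\mathcal W\subset(0,\infty)^d$, fixed before sampling, the Chebyshev estimator is
$$\hat{\mathcal P}_{\mathcal W}:=\hat{\mathcal P}\cap\bigcup_{\mathbf w\in\mathcal W}\arg\min_\ell f(\mathbf w,\hat{\mathbf Y}_\ell),\qquad f(\mathbf w,\mathbf x):=\max_k w_kx_k .$$
The intersection with $\hat{\mathcal P}$ only resolves ties, since a minimizer can be dominated only by another minimizer. The rates of decay of the two misclassification probabilities are
$$z(\boldsymbol\alpha):=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P\{\hat{\mathcal P}\ne\mathcal P\},\qquad z_{\mathcal W}(\boldsymbol\alpha):=\liminf_{n\to\infty}-\tfrac1n\log\mathbb P\{\hat{\mathcal P}_{\mathcal W}\ne\mathcal P\}.$$
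Let $z^*=\sup_{\boldsymbol\alpha}z(\boldsymbol\alpha)$, and define the *efficiency* of $\mathcal W$ as $\sup_{\boldsymbol\alpha}z_{\mathcal W}(\boldsymbol\alpha)/z^*$. Efficiency $\eta$ means that scalarization asymptotically multiplies the required budget by $1/\eta$. We ask: how small can a weight set of efficiency at least $\eta$ be?

Like the optimal allocation, the weight set may depend on the problem, except in §3.3. Our lower bounds therefore apply to every method of choosing the weights in advance.

### 1.2 Assumptions

**Assumption 1** Each system produces i.i.d. replications, different systems are simulated independently, and $z^*>0$.

Let $I_\ell$ be the Cramér rate function of system $\ell$, and let $I_{\ell k}$ be that of its $k$th objective.

**Assumption 2** The moment generating function of each system is finite near the origin. Each $I_{\ell k}$ is finite on an open interval containing $y_{1k},\dots,y_{rk}$.

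We use the lower bound in Cramér's theorem (Dembo and Zeitouni 1998) in the following form.

> (LD) If an estimator is wrong whenever the sample means lie in some neighborhood of $(\mathbf x_1,\dots,\mathbf x_r)$, then its rate is at most $\sum_\ell\alpha_\ell I_\ell(\mathbf x_\ell)$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or the size of a set, $\mathbf 1_S$ is the indicator vector of $S$, and $c,C>0$ are universal constants. Normal output has nonsingular covariance. Our upper bounds are trivial if $z(\boldsymbol\alpha)=0$, so their proofs take $z:=z(\boldsymbol\alpha)>0$.

## 2 MISCLASSIFICATION UNDER CHEBYSHEV SCALARIZATION

A Pareto system is excluded if it loses on every weight, and the system that beats it may change from one weight to the next. In this section we develop one tool for preventing this event and one for forcing it.

### 2.1 Coherent Families

Fix $i\in\mathcal P$ and call the other Pareto systems its *rivals*. Let $\mathrm{MCE}_i$ be the event that no $\mathbf w\in\mathcal W$ satisfies $f(\mathbf w,\hat{\mathbf Y}_i)<f(\mathbf w,\hat{\mathbf Y}_\ell)$ for all rivals $\ell$. Every scalarized minimum is attained on $\hat{\mathcal P}$, and $\hat{\mathcal P}_{\mathcal W}\subseteq\hat{\mathcal P}$. Therefore
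$$\mathbb P\{\hat{\mathcal P}_{\mathcal W}\ne\mathcal P\}\le\mathbb P\{\hat{\mathcal P}\ne\mathcal P\}+\sum_{i\in\mathcal P}\mathbb P\{\mathrm{MCE}_i\}.\tag{1}$$

An *array* $x$ lists a vector $\mathbf x_i$ and a vector $\mathbf x_\ell$ for each rival. It *bounds* the sample means if $\hat{\mathbf Y}_i\le\mathbf x_i$ and $\hat{\mathbf Y}_\ell\ge\mathbf x_\ell$ for all rivals. A finite family $\mathcal X$ of arrays, with repetitions allowed, is *coherent* if for each rival $\ell$ there is an objective $k$ with
$$\max_{x\in\mathcal X}x_{ik}<\min_{x\in\mathcal X}x_{\ell k}.$$

**Lemma 1** Let $\mathcal X$ be a finite family of arrays with $\mathbf x_i>\mathbf 0$. Suppose every nonempty subfamily has a coherent subfamily containing at least a fraction $\phi$ of its members. Then there are at most $1+\phi^{-1}\log|\mathcal X|$ weights whose presence in $\mathcal W$ rules out $\mathrm{MCE}_i$ whenever a member of $\mathcal X$ bounds the sample means.

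*Proof.* Remove such coherent subfamilies one at a time. After $s$ removals at most $|\mathcal X|e^{-\phi s}$ arrays remain, which gives the count. For each removed subfamily, let $w_k=1/\max x_{ik}$, the maximum being over that subfamily. If one of its members bounds the sample means, then $f(\mathbf w,\hat{\mathbf Y}_i)\le1<f(\mathbf w,\hat{\mathbf Y}_\ell)$ for every rival. ∎

### 2.2 Hubs and Blockers

Let $\mathcal E$ be a family of $N$ distinct $q$-element subsets of $\{1,\dots,d-2\}$. A *transversal* is a subset of $\bigcup_{E\in\mathcal E}E$ that meets every $E\in\mathcal E$. For large $L$, we build a problem with two kinds of systems:

- $H$ *hubs*, with means $\mathbf y_i=(L,\dots,L,\;iL,\;(H+1-i)L)$ for $i=1,\dots,H$;
- $N$ *blockers*, one for each $E\in\mathcal E$, with means $\mathbf y_E=\mathbf 1+L\mathbf 1_E$.

The output is normal with a common covariance matrix $\Sigma$ such that $\mathbf 1_E^{\top}\Sigma\mathbf 1_E=\varsigma q$ for some $\varsigma>0$ and all $E\in\mathcal E$.

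**Lemma 2** For large enough $L$, the following hold:

(i) all systems are Pareto, and $z^*\ge q/\big(2\varsigma(\sqrt H+\sqrt N)^2\big)$;

(ii) each weight $\mathbf w$ has a transversal $T(\mathbf w)$ such that, if $\mathbf x>\mathbf 1$ and $x_k>L+1$ for some $k\in T(\mathbf w)$, then $f(\mathbf w,\mathbf x)>f(\mathbf w,\mathbf y_E)$ for some blocker $E$.

*Proof.* (i) No blocker dominates a hub. For every other ordered pair of distinct systems, the first is worse than the second by at least $L-1$ on some objective. Thus all systems are Pareto, and an error requires some system to be estimated as dominating another.

Allocate in proportion to $H^{-1/2}$ for each hub and $N^{-1/2}$ for each blocker, so that $1/\alpha_i+1/\alpha_E=(\sqrt H+\sqrt N)^2$. If blocker $E$ is estimated as dominating hub $i$, then $\mathbf 1_E^\top(\hat{\mathbf Y}_E-\hat{\mathbf Y}_i)\le0$. This normal variable has mean $q$ and variance at most $\varsigma q(\sqrt H+\sqrt N)^2/n$, which gives the stated rate. The rates of all other pairs tend to infinity with $L$.

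(ii) Let $k(E)$ attain the maximum in $f(\mathbf w,\mathbf y_E)$. If $k(E)\notin E$ for some $E$, then $f(\mathbf w,\mathbf y_E)=w_{k(E)}<f(\mathbf w,\mathbf x)$ for every $\mathbf x>\mathbf 1$, and any transversal will do. Otherwise let $T(\mathbf w)=\{k(E):E\in\mathcal E\}$. If $x_{k(E)}>L+1$, then $f(\mathbf w,\mathbf x)>w_{k(E)}(L+1)=f(\mathbf w,\mathbf y_E)$. ∎

Part (ii) only compares entries within one objective. Our lower bounds therefore persist if a positive constant is added to all objective values.

## 3 WEIGHT SETS FOR INDEPENDENT OBJECTIVES

### 3.1 A Sufficient Number of Weights

Theorem 1 bounds the number of weights without reference to the number of dominated systems, the gaps between systems, or the output distributions.

**Theorem 1** Suppose Assumptions 1 and 2 hold and each Pareto system has independent objectives. For every allocation $\boldsymbol\alpha$ and every $\eta\in(0,1)$, there is a weight set with
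$$z_{\mathcal W}(\boldsymbol\alpha)\ge\eta z(\boldsymbol\alpha)\qquad\text{and}\qquad|\mathcal W|\le\frac{17\,d\,p^{1+\eta}\log^2(ep)}{(1-\eta)^2}.$$
Consequently, some weight set satisfying this size bound has efficiency at least $\eta$.

The main step is the next lemma, whose conclusion does not involve $d$. We repeatedly find one threshold on one objective that separates system $i$ from a fraction $s$ of its remaining rivals, while discarding less than a fraction $\theta s$ of the arrays. The strategy is a multiplicative counterpart of the greedy analysis of set cover (Lovász 1975, Chvátal 1979).

**Lemma 3** Suppose there are $N\ge1$ rivals. Let $a_k,b_{\ell k}:\mathbb R\to[0,\infty]$ be nondecreasing and nonincreasing, respectively, with
$$\sum_k[a_k(t_k)+b_{\ell k}(t_k)]\ge1\quad\text{for every rival }\ell\text{ and every }\mathbf t\in\mathbb R^d .$$
Let $\theta\in(0,1)$, and let $\mathcal X$ be a finite nonempty family of arrays, each satisfying
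$$\operatorname{cost}(x):=\sum_ka_k(x_{ik})+\sum_{\ell\ne i}\sum_kb_{\ell k}(x_{\ell k})<\theta .$$
Then $\mathcal X$ has a coherent subfamily with at least $(1-\theta)N^{-\theta}|\mathcal X|$ members.

*Proof.* Draw $x$ uniformly from $\mathcal X$, and let $F_{\ell k}(t)=\mathbb P\{x_{\ell k}\le t\}$. We claim that, for some $k$ and $t$,
$$\mathbb P\{x_{ik}>t\}<\sum_{\ell\ne i}\big(\theta/N-F_{\ell k}(t)\big)_+ .\tag{2}$$
Let $U$ be uniform on $(0,\theta/N)$, and let $T_{\ell k}=\min\{t:F_{\ell k}(t)\ge U\}$. Then
$$(\theta/N)\,\mathbb P\{T_{\ell k}>t\}=\big(\theta/N-F_{\ell k}(t)\big)_+ .$$
If the claim fails, then $\mathbb P\{x_{ik}>t\}\ge(\theta/N)\sum_{\ell\ne i}\mathbb P\{T_{\ell k}>t\}$ for all $k$ and $t$. These variables take finitely many values, and $a_k$ is nonnegative and nondecreasing. Integrating over its superlevel sets gives
$$\mathbb E\,a_k(x_{ik})\ge\frac\theta N\sum_{\ell\ne i}\mathbb E\,a_k(T_{\ell k}).$$
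Keeping only the quantiles of $x_{\ell k}$ of order below $\theta/N$ gives
$$\mathbb E\,b_{\ell k}(x_{\ell k})\ge\frac\theta N\,\mathbb E\,b_{\ell k}(T_{\ell k}).$$
Adding these inequalities, we obtain
$$\mathbb E\operatorname{cost}(x)\ge\frac\theta N\sum_{\ell\ne i}\mathbb E\sum_k\big[a_k(T_{\ell k})+b_{\ell k}(T_{\ell k})\big]\ge\theta .$$
This contradiction proves the claim.

For $k$ and $t$ satisfying (2), the set of rivals $\mathcal L=\{\ell:F_{\ell k}(t)<\theta/N\}$ is nonempty. Put $s=|\mathcal L|/N$. By (2) and the union bound, the subfamily
$$\mathcal X'=\{x\in\mathcal X: x_{ik}\le t<x_{\ell k}\text{ for all }\ell\in\mathcal L\}$$
contains more than a fraction $1-\theta s$ of $\mathcal X$.

We finish by induction on $N$. If $s=1$, as is forced when $N=1$, then $\mathcal X'$ is coherent and large enough. Otherwise delete the rivals in $\mathcal L$, which cannot increase any cost, and apply the induction hypothesis to $\mathcal X'$. The resulting subfamily is coherent for all the original rivals. Since $1-\theta s\ge(1-s)^\theta$, its fraction of $\mathcal X$ is at least
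$$(1-s)^\theta\,(1-\theta)\,\big(N(1-s)\big)^{-\theta}=(1-\theta)N^{-\theta}.\qquad∎$$

*Proof of Theorem 1.* Fix $i\in\mathcal P$. The costs of raising system $i$ and of lowering rival $\ell$ to level $t$ on objective $k$ are
$$A_k(t)=\alpha_iI_{ik}(\max\{t,y_{ik}\}),\qquad B_{\ell k}(t)=\alpha_\ell I_{\ell k}(\min\{t,y_{\ell k}\}).$$
These functions are monotone and lower semicontinuous, and they tend to infinity as $t\to\infty$ and $t\to-\infty$, respectively. For every rival $\ell$ and every $\mathbf t$,
$$z\le\sum_k[A_k(t_k)+B_{\ell k}(t_k)].\tag{3}$$
To see this, first move each $t_k$ into the range of the means on objective $k$, which does not increase the sum. Set $x_{ik}=\max\{t_k,y_{ik}\}+\zeta$ and $x_{\ell k}=\min\{t_k,y_{\ell k}\}$, and leave the other systems at their means. Then $\ell$ strictly dominates $i$. By independence, the rate functions of these two systems are the sums of their marginal rate functions. Now (LD) gives (3) as $\zeta\downarrow0$, by the continuity that Assumption 2 provides. The same argument shows $z^*<\infty$.

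*Discretization.* Let
$$\epsilon=\frac{1-\eta}{2\log(ep)},\qquad h=\frac{\epsilon z}{2d},\qquad\theta=\eta+\epsilon,\qquad M=\lceil\eta z/h\rceil .$$
Let $\bar A_k(t)$ be the least integer $m\ge0$ with $A_k(t)\le(m+1)h$, or infinity if there is none. Define $\bar B_{\ell k}$ likewise. By (3),
$$h\sum_k[\bar A_k(t_k)+\bar B_{\ell k}(t_k)]\ge z-2dh=(1-\epsilon)z .$$
Thus $\bar A_k$ and $\bar B_{\ell k}$, multiplied by $h/((1-\epsilon)z)$, can serve as $a_k$ and $b_{\ell k}$ in Lemma 3.

A *profile* is a $p\times d$ matrix $(m_{\ell k})$ of nonnegative integers, and its *total* is the sum of its entries. To each profile of total less than $M$, associate the array
$$x_{ik}=\max\{t:A_k(t)\le(m_{ik}+1)h\},\qquad x_{\ell k}=\min\{t:B_{\ell k}(t)\le(m_{\ell k}+1)h\}.$$
Let $\mathcal X$ be the family of these arrays. Each has $\mathbf x_i\ge\mathbf y_i>\mathbf 0$ and cost less than $\eta/(1-\epsilon)\le\theta$. With $M'=\lceil2d/\epsilon\rceil\ge M$, the number of profiles of total at most $M$ is at most
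$$\binom{pd+M'}{M'}\le\Big(e\big(1+pd/M'\big)\Big)^{M'}\le(ep)^{M'}\le e^{Q},\qquad Q:=\frac{5d\log^2(ep)}{1-\eta}.$$

*Counting the weights.* We have $1-\theta\ge(1-\eta)/2$ and $p^\epsilon\le\sqrt e$. By Lemma 3, we may apply Lemma 1 with $\phi=(1-\eta)p^{-\eta}/(2\sqrt e)$. It produces at most
$$1+Q/\phi\le17\,d\,p^\eta\log^2(ep)/(1-\eta)^2$$
weights for system $i$. Let $\mathcal W$ be the union of these sets over $i\in\mathcal P$.

*Bounding the error.* Consider the matrix with entries $\bar A_k(\hat Y_{ik})$ and $\bar B_{\ell k}(\hat Y_{\ell k})$. If its total is less than $M$, the associated array bounds the sample means and $\mathrm{MCE}_i$ does not occur. Otherwise the matrix is entrywise at least some profile of total exactly $M$. For $m\ge1$, the Chernoff bound gives
$$\mathbb P\{\bar A_k(\hat Y_{ik})\ge m\}=\mathbb P\{A_k(\hat Y_{ik})>mh\}\le e^{-nmh},$$
and the same holds for $\bar B_{\ell k}$. By independence and the union bound,
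$$\mathbb P\{\mathrm{MCE}_i\}\le e^{Q}e^{-nMh}\le e^{Q}e^{-n\eta z}.$$
Now (1) gives $z_{\mathcal W}(\boldsymbol\alpha)\ge\eta z$.

For the last assertion, use a slightly larger $\eta$ and a nearly optimal $\boldsymbol\alpha$. The size bound is continuous and increasing in $\eta$, so its integer part does not change. ∎

### 3.2 A Matching Lower Bound

Theorem 2 shows that both the factor $d$ and the exponent $1+\eta$ are necessary, even for standard normal noise and even when the allocation is tailored to the weights.

**Theorem 2** For all sufficiently large $p$ and all $d\ge\lceil\log p\rceil^3+2$, there is a problem with $r=p$ systems, normal output, and identity covariance matrices that has the following property. For every $\eta\in(0,1)$, every weight set of efficiency at least $\eta$ satisfies
$$|\mathcal W|\ge c\,\eta\,d\,p^{1+\eta}/\log^8p .$$

*Proof.* Let $\lambda=\lceil\log p\rceil$, $N=\lfloor p/(\lambda^2+1)\rfloor$, $H=p-N$, and $\tau=(\lambda-2)\log(N/\lambda^3)$. For large $p$, we have $0<\tau\le\lambda^2$.

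*A family with no small transversal.* Draw $N$ independent, uniform $\lambda^2$-element subsets of a set with $\lambda^3$ elements. A fixed set of at most $\tau$ elements misses any one of them with probability at least
$$\big(1-1/(\lambda-1)\big)^{\tau}\ge e^{-\tau/(\lambda-2)}=\lambda^3/N .$$
It therefore meets all of them with probability at most $e^{-\lambda^3}$. There are at most $2^{\lambda^3}$ such sets, so for some outcome every transversal has more than $\tau$ elements. Replacing repeated subsets by unused ones preserves this property.

Now replace each of the $\lambda^3$ elements by $\lfloor(d-2)/\lambda^3\rfloor$ objectives. We obtain a family $\mathcal E$ of $N$ distinct sets of a common size $q\ge d/(4\lambda)$, drawn from $q\lambda$ objectives, whose transversals all have more than $\tau$ elements. Use this family in §2.2 with $\Sigma$ the identity. Since $N\le H/\lambda^2$, Lemma 2(i) gives
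$$z^*\ge\frac q{2H}\Big(1-\frac2\lambda\Big)>\frac{q}{2H}\cdot\frac{1-3/\lambda}{1-1/\lambda}=:z_0 .$$

*Excluding a hub.* Let $\mathcal W$ have efficiency at least $\eta$, and choose $\boldsymbol\alpha$ with $z_{\mathcal W}(\boldsymbol\alpha)>\eta z_0$. Let $\mathcal W_i$ be the weights for which hub $i$ is the unique minimizer at the true means. These sets are disjoint. At least $H/\lambda$ hubs have $\alpha_i\le1/(H(1-1/\lambda))$. Fix one of them.

Suppose a set $S$ of objectives meets $T(\mathbf w)$ for every $\mathbf w\in\mathcal W_i$. Move hub $i$ to $\mathbf y_i+\mathbf 1_S+\zeta\mathbf 1$ with $\zeta>0$, and leave the other systems at their means. The hub then loses strictly on each weight in $\mathcal W_i$, by Lemma 2(ii). It also loses strictly on each weight outside $\mathcal W_i$, because all its coordinates have increased. Since $\mathcal W$ is finite, the losses persist in a neighborhood. Letting $\zeta\downarrow0$ in (LD) gives $z_{\mathcal W}(\boldsymbol\alpha)\le\alpha_i|S|/2$, and hence
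$$|S|>\eta q(1-3/\lambda).\tag{4}$$

We construct such an $S$ by the alteration method (Alon and Spencer 2016). Include each of the $q\lambda$ objectives independently with probability $\pi=\eta(1-4/\lambda)/\lambda$. Then add one element of each $T(\mathbf w)$, $\mathbf w\in\mathcal W_i$, that was missed. The expected size is at most $\eta q(1-4/\lambda)+|\mathcal W_i|e^{-\pi\tau}$. Comparing with (4), and using $\log(N/\lambda^3)\le\lambda$, we get
$$|\mathcal W_i|\ge\frac{\eta q}{\lambda}e^{\pi\tau}\ge\frac{\eta d}{4\lambda^2}\,e^{-6}\Big(\frac N{\lambda^3}\Big)^{\eta}.$$
For large $p$, $N\ge p/(2\lambda^2)$ and $H\ge p/2$. Summing over at least $H/\lambda$ hubs gives $|\mathcal W|\ge e^{-6}\eta dp^{1+\eta}/(16\lambda^8)$. ∎

### 3.3 Weights That Do Not Depend on the Means

When the Pareto systems are well separated, one random weight set serves all problems and all allocations. We say that a problem has *relative separation* $\gamma\in(0,1]$ if
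$$|(\mathbf y_\ell-\mathbf y_i)_+|\ge\gamma\max_{j\in\mathcal P}|\mathbf y_j|\quad\text{for all distinct }i,\ell\in\mathcal P .$$
Random scalarizations are used by Zhang and Golovin (2020), among others. Our analysis balances two probabilities in the manner of locality-sensitive hashing (Indyk and Motwani 1998).

**Theorem 3** Let $\eta\in(0,1)$ and $\beta=\gamma(1-\sqrt\eta)/2$. Let $\mathcal W$ consist of at least $dp^{C/\beta^2}$ independent copies of $(\xi_1^{-1/2},\dots,\xi_d^{-1/2})$, where the $\xi_k$ are independent standard exponentials. With probability at least $1-e^{-pd}$, we have $z_{\mathcal W}(\boldsymbol\alpha)\ge\eta z(\boldsymbol\alpha)$ simultaneously for all allocations and all problems with $p$ Pareto systems, relative separation $\gamma$, and normal output whose covariance matrices are multiples of the identity.

*Proof.* Let $\mathcal X$ contain the arrays whose entries are nonnegative multiples of $\beta/(2\sqrt d)$, whose rows have norm at most $3$, and which satisfy $|(\mathbf x_\ell-\mathbf x_i)_+|\ge\beta$ for all $p-1$ rivals. In grid units each row sums to at most $6d/\beta$, so $|\mathcal X|\le e^{7pd/\beta}$.

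Put $\mu=\log(2p)/\beta^2$ and $u_k=\sqrt{\xi_k/\mu}$. The weight $(1/u_1,\dots,1/u_d)$ is proportional to the one in the theorem, and $\mathbb P\{\mathbf u\ge\mathbf x\}=e^{-\mu|\mathbf x|^2}$ for $\mathbf x\ge\mathbf 0$. For $x\in\mathcal X$, we have $|\max\{\mathbf x_i,\mathbf x_\ell\}|^2\ge|\mathbf x_i|^2+\beta^2$. Hence
$$\mathbb P\{\mathbf u\ge\mathbf x_i,\ \mathbf u\not\ge\mathbf x_\ell\text{ for all rivals }\ell\}\ge e^{-\mu|\mathbf x_i|^2}\big(1-pe^{-\mu\beta^2}\big)\ge\tfrac12(2p)^{-9/\beta^2}.$$
For large enough $C$, the union bound shows that, with the stated probability, every $x\in\mathcal X$ has such a $\mathbf u$ among the copies. Suppose this holds.

Take a problem in the class, with variances $\sigma_\ell^2$, and rescale it so that $\max_{j\in\mathcal P}|\mathbf y_j|=1$. Fix $i\in\mathcal P$, and let $\Delta_\ell=|(\mathbf y_\ell-\mathbf y_i)_+|\in[\gamma,1]$. Minimizing (3) gives $2z(\sigma_i^2/\alpha_i+\sigma_\ell^2/\alpha_\ell)\le\Delta_\ell^2$. Outside an event of rate $\eta z$, we have $\sum_{j\in\mathcal P}\alpha_jI_j(\hat{\mathbf Y}_j)\le\eta z$. The Cauchy–Schwarz inequality then gives
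$$|\hat{\mathbf Y}_i-\mathbf y_i|+|\hat{\mathbf Y}_\ell-\mathbf y_\ell|\le\sqrt\eta\,\Delta_\ell .$$
Round $\max\{\hat{\mathbf Y}_i,\mathbf y_i\}$ up to the grid, and round each $(\min\{\hat{\mathbf Y}_\ell,\mathbf y_\ell\})_+$ down. The norms $|(\mathbf x_\ell-\mathbf x_i)_+|$ are at least $2\beta$ before rounding and at least $\beta$ afterwards, and the rows have norm at most $3$. Thus the rounded array lies in $\mathcal X$. Its $\mathbf u$ is positive, so it satisfies $\mathbf u\ge\hat{\mathbf Y}_i$ and $\mathbf u\not\ge\hat{\mathbf Y}_\ell$ for all rivals. This rules out $\mathrm{MCE}_i$, and (1) completes the proof. ∎

## 4 WEIGHT SETS FOR CORRELATED OBJECTIVES

Under correlation, the rate function is no longer a sum over objectives. For normal output, we show that the number of weights can still be kept linear in $d$, with an exponent of $p$ governed by the condition number. The condition number of a matrix is the ratio of its largest eigenvalue to its smallest.

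### 4.1 A Sufficient Number of Weights

**Theorem 4** Suppose the output is normal and the correlation matrix of each Pareto system has condition number at most $\kappa$. Fix $\boldsymbol\alpha$ and $\eta\in(0,1)$, and let $K=4\kappa/(1-\sqrt\eta)^2$. After a sufficiently large constant is added to all objective values, there is a weight set with
$$z_{\mathcal W}(\boldsymbol\alpha)\ge\eta z(\boldsymbol\alpha)\qquad\text{and}\qquad|\mathcal W|\le d\,p^{CK\log K}.$$

Adding the constant moves the reference point of the scalarization away from the systems and leaves $z(\boldsymbol\alpha)$ unchanged. The next lemma takes the place of (2) and uses only two moments.

**Lemma 4** Let $K\ge1$, $1\le J\le N$, and $\nu=N/K$. Let $X_0,\dots,X_J$ take finitely many values, with arbitrary dependence. Suppose $X_0$ has mean zero and variance $v$, and each other $X_j$ has mean $g_j>0$ and variance at most $g_j^2/\nu$. If $\sum_jg_j^2>\nu v$, then there are $t\in\mathbb R$ and a nonempty $\mathcal L\subseteq\{1,\dots,J\}$ such that
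$$\mathbb P\Big\{X_0\le t<\min_{j\in\mathcal L}X_j\Big\}\ge(22K)^{-128|\mathcal L|/\nu}.$$

*Proof.* First let $X'$ be any finitely valued variable with mean $g>0$. Put $V=\mathbb EX_0^2+\mathbb EX'^2$ and $\pi=\max_t\mathbb P\{X_0\le t<X'\}$. For $R>0$, the inequality $(x-R)_+\le x^2/(4R)$ gives
$$g\le\int\mathbb P\{X_0\le t<X'\}\,dt\le2R\pi+\mathbb E(-X_0-R)_++\mathbb E(X'-R)_+\le2R\pi+\frac V{4R}.$$
Taking $R=V/(2g)$ yields
$$\pi\ge g^2/(2V).\tag{5}$$
Order the means so that $g_1\ge g_2\ge\cdots$, set $g_j=0$ for $j>J$, and let $j_0=\lfloor\nu/64\rfloor$. There are three cases.

*Case 1: $j_0=0$.* Both $v$ and the variance of $X_1$ are at most $Kg_1^2$. With $X'=X_1$, (5) gives $\pi\ge1/(6K)$. Since $\nu<64$, the set $\mathcal L=\{1\}$ suffices.

*Case 2: $j_0\ge1$, and some interval $[s,2s]$ with $s>0$ and $s^2\ge v/(4K)$ contains at least $j_0$ of the means.* Let $\mathcal L$ index $j_0$ of them, and let $X'=\min\{s,\min_{j\in\mathcal L}X_j\}$. Then
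$$\mathbb E(s-X')^2\le\sum_{j\in\mathcal L}\operatorname{Var}X_j\le4s^2j_0/\nu\le s^2/16 .$$
Hence $\mathbb EX'\ge3s/4$ and $V\le4Ks^2+2s^2\le6Ks^2$. Now (5) gives $\pi\ge1/(22K)$, which suffices because $j_0\ge\nu/128$.

*Case 3: neither of the above holds.* Means with $g_j^2<v/(4K)$ contribute at most $\nu v/4$ to $\sum_jg_j^2$. Among the other means with $j>j_0$, fewer than $j_0$ lie in each interval $(2^{-a-1}g_{j_0},2^{-a}g_{j_0}]$, $a=0,1,\dots$. They contribute at most $\frac43j_0g_{j_0}^2\le\frac43\sum_{j\le j_0}g_j^2$. Therefore $\sum_{j\le j_0}g_j^2>\nu v/4$.

If $\mathbb P\{X_0>g_j/2\}\ge16j/\nu$ for all $j\le\min\{J,j_0\}$, summation by parts would give $v\ge(4/\nu)\sum_{j\le j_0}g_j^2>v$. So the inequality fails for some such $j$. Take $t=g_j/2$ and $\mathcal L=\{1,\dots,j\}$. Chebyshev's inequality gives $\mathbb P\{X_l\le t\}\le4/\nu$ for $l\in\mathcal L$. Since $20j/\nu\le1/2$, the required probability is at least $1-20j/\nu\ge e^{-40j/\nu}$. ∎

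*Proof of Theorem 4.* On arrays indexed by $\mathcal P$, define two norms:
$$\|u\|_*^2=\sum_{\ell}\frac{\alpha_\ell}{2z}\mathbf u_\ell^\top\Sigma_\ell^{-1}\mathbf u_\ell,\qquad\|u\|^2=\sum_{\ell,k}\omega_{\ell k}u_{\ell k}^2,\qquad\omega_{\ell k}=\frac{\alpha_\ell}{2z\lambda_\ell(\Sigma_\ell)_{kk}} .$$
Here $\Sigma_\ell$ is the covariance matrix of system $\ell$, and $\lambda_\ell$ is the largest eigenvalue of its correlation matrix. Then $\|u\|\le\|u\|_*\le\sqrt\kappa\|u\|$. Fix $i\in\mathcal P$. By (LD) and continuity,
$$\|x-y\|_*\ge1\quad\text{whenever }\mathbf x_\ell\le\mathbf x_i\text{ for some rival }\ell.\tag{6}$$

Let $\mathcal X$ contain the arrays with $x_{\ell k}\in y_{\ell k}+(Kpd\,\omega_{\ell k})^{-1/2}\mathbb Z$ and $\|x-y\|_*\le(1+\sqrt\eta)/2$. After the translation in the theorem, all their entries are positive. In grid units, the entries of $x-y$ have absolute sum at most $pd\sqrt K$, so $\log|\mathcal X|\le pd(2+\sqrt K)\le pdK$.

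Rounding row $i$ up and the other rows down moves an array by at most $\sqrt{\kappa/K}=(1-\sqrt\eta)/2$ in the norm $\|\cdot\|_*$. Thus some member of $\mathcal X$ bounds the sample means unless $\|\hat Y-y\|_*>\sqrt\eta$, an event of rate $\eta z$.

Now take any nonempty subfamily of $\mathcal X$ and any $N\ge1$ of the rivals, and put $\nu=N/K$. Let $\bar x_{\ell k}$ and $v_{\ell k}$ be the means and variances of the entries of a uniform member of the subfamily. Then
$$\|\bar x-y\|_*\le(1+\sqrt\eta)/2\qquad\text{and}\qquad\sum_{\ell,k}\omega_{\ell k}v_{\ell k}<1 .$$
Put $g_{\ell k}=(\bar x_{\ell k}-\bar x_{ik})_+$, and call $(\ell,k)$ *clear* if $g_{\ell k}^2>\nu v_{\ell k}$.

For one of the $N$ rivals $\ell$, close every gap $g_{\ell k}$ by raising $\bar x_{ik}$ if $(\ell,k)$ is clear and lowering $\bar x_{\ell k}$ otherwise. By (6), the displacement $u$ satisfies $\|u\|_*\ge(1-\sqrt\eta)/2$, so $\|u\|^2\ge1/K$. Summing over the $N$ rivals gives
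$$\nu\le\sum_k\omega_{ik}\sum_{\ell:(\ell,k)\text{ clear}}g_{\ell k}^2+\nu\sum_{\ell\ne i}\sum_k\omega_{\ell k}v_{\ell k}.$$
Since $\sum_{\ell,k}\omega_{\ell k}v_{\ell k}<1$, some objective $k$ has $\sum_{\ell:(\ell,k)\text{ clear}}g_{\ell k}^2>\nu v_{ik}$.

Apply Lemma 4 to this objective and its clear rivals, after subtracting $\bar x_{ik}$. One threshold separates $i$ from a nonempty set $\mathcal L$ of rivals on at least a fraction $e^{-\rho|\mathcal L|/N}$ of the subfamily, where $\rho=128K\log(22K)$. Keep these arrays, delete the rivals in $\mathcal L$, and repeat until no rival remains.

The ratios $|\mathcal L|/N$ sum to at most $\sum_{j<p}1/j\le\log(ep)$. Hence Lemma 1 applies with $\phi=(ep)^{-\rho}$. Taking the union over $i$ gives at most $p(1+pdK(ep)^\rho)\le dp^{CK\log K}$ weights, and (1) gives the rate. ∎

### 4.2 The Exponent Must Grow with the Condition Number

Theorem 5 shows that, for fixed $\eta$, the dependence of the exponent on $\kappa$ in Theorem 4 is optimal up to the logarithm. The set system comes from a standard integrality-gap example for set cover (Vazirani 2001, Chapter 13).

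**Theorem 5** Let $m,s\ge1$ be integers and let $\eta\in(0,1)$ and $\kappa$ satisfy $8m\le\eta\kappa$. There is a problem with $r=p=2m(2^s-1)$, $d=p+2$, and normal output with a common correlation matrix of condition number $\kappa$, on which every weight set of efficiency at least $\eta$ satisfies
$$|\mathcal W|\ge2^{sm}>(p/2m)^m .$$

In particular, taking $s=1$ shows that $2^{p/2}$ weights can be necessary when the correlation is unrestricted.

*Proof.* Let $N=H=m(2^s-1)$ and $\varrho=(\kappa-1)/(\kappa+1)$. Arrange the first $2N$ objectives into $m$ blocks of $2^s-1$ pairs, and index the pairs of each block by the nonzero vectors $\mathbf v\in\mathbb F_2^s$. All variances are one, the two objectives of a pair have correlation $-\varrho$, and all other correlations are zero. The condition number is $(1+\varrho)/(1-\varrho)=\kappa$.

For each block and each nonzero $\mathbf a\in\mathbb F_2^s$, let $\mathcal E$ contain the union of the pairs of that block with $\mathbf a\cdot\mathbf v=1$. In §2.2 we then have $q=2^s$ and $\varsigma=1-\varrho$, so
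$$z^*\ge\frac{2^s}{8N(1-\varrho)}>\frac1{8m(1-\varrho)}.$$
In each block, the indices of the pairs met by a transversal must span $\mathbb F_2^s$, since otherwise some nonzero $\mathbf a$ is orthogonal to all of them. Every transversal therefore meets at least $sm$ pairs.

Suppose $|\mathcal W|<2^{sm}$. Form $S$ by choosing one objective from each pair, independently and uniformly, and let $S'$ contain the other members of the pairs. Each $T(\mathbf w)$ misses $S$ with probability at most $2^{-sm}$, so some $S$ meets every $T(\mathbf w)$.

Given $\boldsymbol\alpha$, choose a hub with $\alpha_i\le1/N$ and move it to $\mathbf y_i+(1+\zeta)(\mathbf 1_S-\mathbf 1_{S'})$, where $0<\zeta<1$. By Lemma 2(ii), it loses strictly on every weight. Each pair contributes $(1+\zeta)^2/(1+\varrho)$ to $I_i$. Letting $\zeta\downarrow0$ in (LD) gives $z_{\mathcal W}(\boldsymbol\alpha)\le1/(1+\varrho)$ for every $\boldsymbol\alpha$. The efficiency is therefore less than $8m/\kappa\le\eta$. ∎

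## 5 CONCLUDING REMARKS

A weight set that retrieves the true Pareto set need not estimate it efficiently. With independent objectives, however, retaining a fraction $1-\varepsilon$ of the optimal rate takes only $O(dp^2\log^2p/\varepsilon^2)$ well-placed weights, so an exponentially large discretization of the sphere is unnecessary. Correlation changes this conclusion: even independent pairs of negatively correlated objectives can force exponentially many weights.

Some questions remain. Theorems 1 and 4 are existence results that use the unknown means, and their proofs do not give fast algorithms. Theorem 3 is explicit but requires separation. Theorems 1 and 2 differ by a power of $\log p$ and in their dependence on $1-\eta$, and Theorem 2 does not cover $d<\lceil\log p\rceil^3+2$, where fewer weights may suffice.
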